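# From Instantons to the Quantum Spectral Gap: Path Integral SGD on a Frayed Worldline

Claude

*Autonomous unpublished manuscript*

## Abstract

Path Integral Stochastic Gradient Descent (PISGD) runs noisy gradient descent on a discretized imaginary-time action. Shen et al. derived that it leaves a local minimum in time $\exp(\lambda B_V)$, where $\lambda$ is the semiclassical parameter and $B_V$ is the bounce action. Open boundary conditions are expected to halve this exponent. We show that it can be removed by cutting the worldline open and splitting each end into about $\sqrt\lambda$ light threads. The resulting algorithm keeps the PISGD update rule, uses only gradients at a fixed noise level, and still samples the quantum ground state. We prove that its relaxation time equals the inverse spectral gap of the quantum Hamiltonian, up to a factor $\exp(O(\sqrt\lambda\log^3\lambda))$. The result holds on the torus in every fixed dimension, for nonseparable potentials with any number of local minima. With a unique nondegenerate global minimum, the relaxation time is subexponential. With symmetric global minima, it has the exponent of coherent tunneling, which is optimal. The main tool is a nonasymptotic bound, polynomial in the dimension, showing that a worldline whose ends are weighted by the ground state has no topological obstruction.

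## 1 Introduction

### 1.1 Motivation

Consider minimizing a nonconvex function $V$ of $d$ variables. For large $\lambda$, the ground state $\psi_0$ of

$$H=-\tfrac12\Delta+\lambda^2V$$

concentrates near the global minimum, so sampling from $\psi_0^2$ solves the problem. PISGD [SHO+26] does this classically. It applies Langevin updates to a closed chain of time slices and reports one slice.

The main result of [SHO+26], obtained from Langer's theory, is that the escape time from a local minimum $x^\bullet$ scales as $\exp(\lambda B_V)$. Here

$$B_V=2\inf_\Gamma\int_\Gamma\sqrt{2\,(V(x)-V(x^\bullet))_+}\;|dx|,\tag{1}$$

and $\Gamma$ runs from $x^\bullet$ to any other point $z$ with $V(z)\le V(x^\bullet)$. This is also the exponent of quantum false-vacuum decay [Col77].

The quantum system has a second time scale, the inverse of the gap $\gamma=E_1-E_0$ of $H$, which can be much shorter. For a unique nondegenerate global minimum, $\gamma$ grows with $\lambda$. For a symmetric double well, $1/\gamma$ is the coherent tunneling time, with exponent $B_V/2$. Shen et al. point out that PISGD misses coherent tunneling and may face topological obstructions on nonseparable potentials. We ask whether a gradient-only, fixed-noise path integral method can reach the time scale $1/\gamma$.

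### 1.2 Overview of Results

**Scaling with the quantum gap.** We introduce *frayed PISGD*, which differs from PISGD only at the ends of the worldline. Our main result, Theorem 1, states that its relaxation time is

$$\mathcal T_{\rm frayed}=\gamma^{-1}\exp\!\big(\pm O(\sqrt\lambda\log^3\lambda)\big).\tag{2}$$

No assumption is made on the local minima, the saddles, or the instantons. For a smooth potential with a unique nondegenerate global minimum, the comparison is as follows.

| Worldline | Time scale | Reference |
|---|---|---|
| Closed (PISGD) | $\exp(\lambda B_V)$ | [SHO+26]; lower bound in Proposition 2 |
| Free ends | $\exp(\lambda B_V/2)$ | instanton argument of [IMS+16, MST17]; lower bound in Proposition 2 |
| Frayed ends | $\exp(O(\sqrt\lambda\log^3\lambda))$ | Theorem 1 |

The lower bounds hold for the same lattice parameters as the upper bound, so the separation is rigorous.

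**Coherent tunneling.** For a symmetric double well, (2) gives the coherent exponent $B_V/2$. The factor $\gamma^{-1}$ cannot be avoided. Any Langevin dynamics in which one slice has stationary law $\psi_0^2$ has relaxation time at least $1/(2\gamma)$.

**Absence of topological obstructions.** Theorem 3 concerns an open worldline of $N$ slices whose ends are weighted by the lattice ground state. On a polynomially fine lattice, the whole worldline relaxes as fast as a diffusion on its one-slice marginal, up to a factor $O(dN^3)$. The constant is universal, and no semiclassical limit is taken. The threads supply an approximation to these end weights without any knowledge of the ground state.

**Specialization to the separable case.** For $d$ identical coordinates and tolerance $\varepsilon$, the optimal time in [SHO+26] is $\exp(dB_V/(2\varepsilon^2\omega^\star))$, where $(\omega^\star)^2$ is the curvature at the global minimum. Corollary 6 replaces it by $\exp(\widetilde O(\sqrt d/\varepsilon))$ gradient evaluations, from any initial point.

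**Scope.** We work with periodic potentials; Section 2.1 explains how to put a confining potential in this form. The constant in (2) depends on $V$, and hence on its dimension. The overhead is subexponential, and we do not claim that it is polynomial.

### 1.3 Related Work

The closest work is [SHO+26], whose analysis is partly heuristic. Rigorous Kramers laws for scalar path dynamics on an interval of fixed length appear in [BG13, Bar15].

Isakov et al. [IMS+16] found, by instanton arguments and simulation, that free ends halve the tunneling exponent in double wells. Mazzola, Smelyanskiy and Troyer [MST17] studied continuous potentials, and Jiang et al. [JSBN17] analyzed mean-field spin models. Proposition 2 shows that free ends gain no more than this factor. Topological and multi-path obstructions are discussed in [Has13, AA17]. Rapid mixing is known for special families, such as one-dimensional stoquastic spin chains at bounded inverse temperature [CH21].

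Weighting the ends by a trial wavefunction is the path integral ground state method [SSM00]. Moving a path along itself is the basic step of reptation Monte Carlo [BM99]. Rigorous algorithms that assume a guiding state or ground-state amplitudes appear in [Bra15, BCGL23]. Herman et al. [HOA+25] use the equivalence between $H$ and Langevin dynamics for $\psi_0^2$ to explain quantum advantage in optimization. Our algorithm is given no guiding state and makes no reptation moves. Reptation appears only in the proof, where it is implemented by transporting a defect, as in de Gennes' picture of polymer motion [dG71].

Attaching replicas to a common point is also the idea behind replicated gradient descent [BBC+16]. Lemma 4 is a lattice relative of the vanishing-viscosity estimate of [CD25]. We remove the threads from the analysis by a standard two-scale argument [GOVW09].

Polynomial optimization times are known outside the present setting. For block-separable functions they follow from Langevin sampling with a final deterministic descent [HOA+25], or from decaying noise [OHK+26]. Tempering chains, which use function values, have polynomial gaps for multimodal Gibbs measures in fixed dimension [Son26]. These methods do not target $\psi_0^2$ or bound the relaxation of a path integral.

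**Organization.** Section 2 presents the algorithm and states the main theorem. Section 3 proves the lower bounds for closed and free worldlines. Section 4 proves the main theorem and treats separable potentials. The appendices contain a Laplace estimate and the passage to discrete iterations.

## 2 Frayed PISGD: Algorithm and Mechanism

### 2.1 Background: Actions, Transfer Operators, and Relaxation Times

The first assumption below is in force throughout.

**Assumption A.** The potential $V:\mathbb R^d\to\mathbb R$ is $\mathbb Z^d$-periodic, $\min V=0$, and $\nabla V$ is $L$-Lipschitz with $L\ge1$.

**Assumption B.** Let $\mathcal M=\{V=0\}$. For some $\mu>0$ we have $V\ge\frac\mu2\operatorname{dist}(\cdot,\mathcal M)^2$. The isometries of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ that preserve $V$ act transitively on $\mathcal M/\mathbb Z^d$.

Assumption B holds whenever the global minimum on the torus is unique and nondegenerate. A confining potential can be made periodic by flattening it above a high level, repeating it with a large period, and rescaling. This leaves $\lambda B_V$ unchanged.

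We regard $H$ as an operator on $L^2(\mathbb T^d)$. Unless stated otherwise, $\lambda$ is large, and $c,C>0$ are constants independent of $\lambda$ and of the lattice spacing $a$.

The action of a sequence of slices is

$$S(z_0,\dots,z_r)=\sum_{j=1}^r\Big[\frac{|z_j-z_{j-1}|^2}{2a}+\frac{a\lambda^2}{2}\big(V(z_{j-1})+V(z_j)\big)\Big].$$

PISGD uses the closed action $S(x_1,\dots,x_N,x_1)$. The free-end version uses $S(x_1,\dots,x_N)$. Slices lie in $\mathbb R^d$, and we identify two configurations if they differ by the same integer translation of every slice.

Let $p_a$ be the density of $\mathcal N(0,aI)$. The transfer operator on periodic functions is

$$Kg(x)=(2\pi a)^{-d/2}\int_{\mathbb R^d}e^{-S(x,y)}g(y)\,dy.$$

It is compact and positive semidefinite, with a positive kernel. Its top eigenvalue $\kappa\le1$ is simple and has an eigenfunction $\psi_a>0$. For $a\lambda^2\le1$,

$$\kappa\ge e^{-Ca\lambda},\qquad E_0\le C\lambda,\qquad\|K-e^{-aH}\|\le Ca^{3/2}\lambda^2.\tag{3}$$

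For the first two bounds, test with a normalized nonnegative bump $g$ of radius $\lambda^{-1/2}$ at a global minimum, and use $\langle g,p_a*g\rangle\ge1-\frac a2\|\nabla g\|^2$. For the third, the Feynman–Kac formula bounds the difference of the kernels by $Ca\lambda^2(|x-y|+\sqrt a)\,p_a(x-y)$.

For a probability measure $\nu$, let $\mathcal P(\nu)$ be the least constant such that

$$\operatorname{Var}_\nu f\le\mathcal P(\nu)\int|\nabla f|^2\,d\nu\quad\text{for all }f.$$

Densities are normalized when they appear as arguments of $\mathcal P$. For an action $\mathcal S$, the *relaxation time* $\mathcal T=\mathcal P(e^{-\mathcal S})$ is the inverse spectral gap of

$$dX=-\nabla\mathcal S(X)\,dt+\sqrt2\,dW.\tag{4}$$

We use four standard facts.

* **(P1)** If $\operatorname{osc}\log(d\nu/d\nu')\le D$, then $\mathcal P(\nu)\le e^D\mathcal P(\nu')$ [HS87]. Here $\operatorname{osc}=\sup-\inf$.
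* **(P2)** The constant of a product measure is the largest constant of a factor. That of a Gaussian is the largest eigenvalue of its covariance.
* **(P3)** Taking a marginal does not increase $\mathcal P$.
* **(P4)** $\mathcal P(\psi_0^2)=1/(2\gamma)$, because $\langle f\psi_0,(H-E_0)f\psi_0\rangle=\frac12\int|\nabla f|^2\psi_0^2$.

Facts (P3) and (P4) give the optimality claim in Section 1.2.

We also use the harmonic approximation [Sim83, HSj84]. Suppose that $V$ is smooth, Assumption B holds, and $\mathcal M/\mathbb Z^d$ is finite. Then $H\ge E_0+c\lambda$ on the orthogonal complement of the cut-off harmonic ground states of the wells. A symmetry-invariant function that is orthogonal to their sum is orthogonal to each of them. Consequently:

* **(H)** The gap of $H$ on symmetry-invariant functions is at least $c\lambda$. If there is only one global minimum, then $\gamma\ge c\lambda$.

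### 2.2 Algorithm

A frayed worldline has a *trunk* $x_1,\dots,x_N$. It also has $k$ *threads* $u^i=(u^i_1,\dots,u^i_n)$ attached to $x_1$, and $k$ threads $v^i$ attached to $x_N$. Its action is

$$\mathcal S=S(x_1,\dots,x_N)+\frac1k\sum_{i=1}^k\big[S(x_1,u^i)+S(x_N,v^i)\big].\tag{5}$$

> **Algorithm 1 (Frayed PISGD).**
>
> **Input:** a gradient oracle for $V$, an initial point $x^{(0)}$, a learning rate $s$, and an iteration count.
>
> 1. Set every slice of the trunk and the threads to $x^{(0)}$. Call this configuration $X$.
> 2. In each iteration, draw a standard Gaussian vector $\zeta$ and set $X\leftarrow X-s\nabla\mathcal S(X)+\sqrt{2s}\,\zeta$.
> 3. Return the middle slice $x_{(N+1)/2}$.

Step 2 is the PISGD update in the normalization $\sigma=\sqrt2$, so our $\lambda$ is the $\widetilde\lambda$ of [SHO+26]. Fix an imaginary-time length $T>0$ and an exponent $q>5$, on which constants may depend. We take $N$ odd and

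$$\lambda^5\le N\le\lambda^q,\qquad a=\frac TN,\qquad k=\lceil\sqrt\lambda\,\rceil,\qquad n=\Big\lceil\frac{\log^2\lambda}{a\lambda}\Big\rceil.\tag{6}$$

These choices do not depend on $V$, and each iteration uses polynomially many gradients. We write $\ell=na\lambda$, so that $\log^2\lambda\le\ell\le\log^2\lambda+1$.

**Theorem 1.** *Let Assumptions A and B hold, and choose the hyperparameters as in (6). For all sufficiently large $\lambda$:*

*(a) The relaxation time of the action (5) satisfies*

$$\big|\log(\gamma\,\mathcal T_{\rm frayed})\big|\le C\sqrt\lambda\,\log^3\lambda.$$

*(b) If $V$ is smooth and $\mathcal M/\mathbb Z^d$ is finite, the stationary law of the middle slice is within total variation distance $C/\lambda$ of the normalized density $\psi_0^2$.*

For smooth $V$ with a unique global minimum, (H) turns part (a) into $\mathcal T_{\rm frayed}\le\exp(C\sqrt\lambda\log^3\lambda)$. For two symmetric nondegenerate global minima, $-\lambda^{-1}\log\gamma$ converges to the Agmon distance $B_V/2$ between them [Sim84, HSj84]. In that case $\mathcal T_{\rm frayed}=\exp(\lambda B_V/2+o(\lambda))$.

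### 2.3 Threads as a Trial Wavefunction

The following picture guides the proof. Each thread is an ordinary worldline with parameters $ka$ and $\lambda/k$, so it crosses barriers at a cost exponential only in about $\lambda/k$. Integrating out one thread weights its attachment point $z$ by roughly $e^{-\lambda\rho_0(z)/k}$, where $\rho_0$ is the Agmon distance to $\mathcal M$. The $k$ threads together give $e^{-\lambda\rho_0(z)}$, the leading WKB form of $\psi_0$.

With these end weights, the trunk can slide along itself without raising its action. It draws in new slices near a global minimum at one end and discards the old slices, including any windings, at the other. The approximation error grows with $k$, and $k\approx\sqrt\lambda$ balances it against the cost of relaxing a thread.

## 3 PISGD Runtime Analysis Revisited

We first show that closed and free worldlines are exponentially slow.

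**Proposition 2.** *Let $x^\bullet$ be a strict local minimum with $V(x^\bullet)>0$, and let $B_V$ be given by (1). With $N$ and $a$ as in (6),*

$$\mathcal T_{\rm closed}\ge e^{\lambda B_V-o(\lambda)},\qquad\mathcal T_{\rm free}\ge e^{\lambda B_V/2-o(\lambda)}.$$

*Proof.* Put $W=V-V(x^\bullet)$, and let $\rho$ be the distance from $x^\bullet$ in the metric $\sqrt{2W_+}\,|dx|$. Fix a small $\delta>0$ and set

$$\Omega=\{\rho\le B_V/2-\delta\},\qquad\Omega_0=\{\rho<\delta/2\}.$$

The set $\Omega$ is bounded. Indeed, nearly shortest paths to its points stay a positive distance from $\{W\le0\}\setminus\{x^\bullet\}$. By periodicity, $W$ is bounded below along them outside a ball around $x^\bullet$. By compactness, $W\ge w>0$ on $\Omega\setminus\Omega_0$.

Mollify $(1-\delta)(\rho-\delta)_+$ at a small scale. This gives a function $\varphi\ge0$ with bounded first and second derivatives, which vanishes on $\Omega_0$ and satisfies

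$$\tfrac12|\nabla\varphi|^2\le(1-\delta)W,\qquad\varphi\ge(1-\delta)\rho-2\delta\qquad\text{on }\Omega.$$

Let $M$ be multiplication by $e^{\lambda\varphi}$. Let $G$ be the transfer operator on $L^2(\Omega)$ with $W$ in place of $V$. As in (3), its top eigenvalue $\theta$ lies in $[e^{-Ca\lambda},1]$.

*An Agmon estimate.* Expand $\varphi$ and $W$ to first order at $x$, bound the remainders by quadratics, and evaluate the Gaussian integral. Uniformly in $x\in\Omega$,

$$\int_\Omega e^{\pm\lambda(\varphi(x)-\varphi(y))}G(x,y)\,dy\le e^{a\lambda^2[\frac12|\nabla\varphi(x)|^2-W(x)+o(1)]}\le e^{a\lambda^2[-\delta W(x)+o(1)]}.$$

The Schur test gives $\|M\mathbf 1_{\Omega\setminus\Omega_0}GM^{-1}\|\le\theta e^{-ca\lambda^2}$. Since $M=1$ on $\Omega_0$,

$$\|MG^r\|\le\theta^r+\theta e^{-ca\lambda^2}\|MG^{r-1}\|.$$

Iterating and using $\|M\|\le e^{C\lambda}$, we obtain

$$\|MG^r\|\le\theta^r\big(r+e^{C\lambda-cra\lambda^2}\big)\le N\theta^r\qquad(N/3\le r<N).\tag{7}$$

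*The bottleneck.* Let $\nu$ be the path measure restricted to $\Omega^N$ and normalized. For the closed worldline, take $r=(N-1)/2$ in (7). Then

$$\mathbb E_\nu e^{2\lambda\varphi(x_j)}=\frac{\operatorname{tr}(MG^NM)}{\operatorname{tr}G^N}\le\frac{N^2\operatorname{tr}G}{\theta}=\lambda^{O(1)}.$$

For free ends, let $\chi>0$ be the normalized top eigenfunction of $G$. We have $1\le\|\chi\|_\infty\langle1,\chi\rangle$ and $\theta\|\chi\|_\infty\le(2\pi a)^{-d/2}\langle1,\chi\rangle$. Hence $\langle1,\chi\rangle^2\ge\theta(2\pi a)^{d/2}$. Applying (7) to the larger of the two powers below gives

$$\mathbb E_\nu e^{\lambda\varphi(x_j)}=\frac{\langle G^{j-1}1,MG^{N-j}1\rangle}{\langle1,G^{N-1}1\rangle}\le\frac{N|\Omega|}{\langle1,\chi\rangle^2}=\lambda^{O(1)}.$$

By Markov's inequality and a union bound, the event $\max_j\rho(x_j)\ge B_V/2-2\delta$ has $\nu$-probability at most $\lambda^{O(1)}e^{-\lambda(B-O(\delta))}$. Here $B=B_V$ in the closed case and $B=B_V/2$ in the free case.

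*A test function.* Define

$$f=\min\Big\{1,\ \delta^{-1}\big(B_V/2-\delta-\max_j\rho(x_j)\big)_+\Big\}.$$

It is supported in $\Omega^N$, has $|\nabla f|\le C$, and equals $1$ on $\Omega^N$ outside the event above. Make it periodic by taking the maximum over integer translates. The translates of $\Omega$ have bounded overlap, so this increases the ratio $\int|\nabla f|^2/\int f^2$ by at most a constant factor.

Finally, the support of $f$ has stationary probability $o(1)$. Its transfer-operator weight is at most $\lambda^{O(1)}e^{-(T-a)\lambda^2V(x^\bullet)}$. The denominator bounds above, applied to a small ball around a global minimum, show that the total weight is at least $e^{-C\lambda}$. Hence $\operatorname{Var}f\ge\frac12\int f^2$, and $\mathcal T\ge\lambda^{-O(1)}e^{\lambda(B-O(\delta))}$. Let $\lambda\to\infty$ and then $\delta\to0$. ∎

## 4 Frayed PISGD Runtime Analysis

### 4.1 Worldlines with Guided Ends

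For a positive periodic function $\phi$, define

$$\pi_\phi(x_1,\dots,x_N)\propto\phi(x_1)\,e^{-S(x_1,\dots,x_N)}\,\phi(x_N).$$

The next theorem uses only Assumption A. It does not use (6) or require $\lambda$ to be large.

**Theorem 3.** *Let $\lambda\ge1$, $N\ge3$ and $T=Na$. Suppose that $\lambda T\ge1$ and $\sqrt a\,dL\lambda^2T\le1$. If $\operatorname{osc}\log(\phi/\psi_a)\le D$, then*

$$e^{-2D}\,\mathcal P(\psi_a^2)\le\mathcal P(\pi_\phi)\le C_0\,e^{2D}\,dN^3\big(\mathcal P(\psi_a^2)+a\big),$$

*where $C_0$ is a universal constant.*

*Proof.* By (P1) it suffices to treat $\phi=\psi_a$. Let $X_1,X_2,\dots$ be the Markov chain with kernel

$$Q(x,dy)\propto p_a(x-y)\,e^{-a\lambda^2V(y)/2}\,\psi_a(y)\,dy,$$

started from $\psi_a^2$. It is stationary modulo translations, and $N$ consecutive states have law $\pi:=\pi_{\psi_a}$. The lower bound follows from (P3).

For the upper bound, fix a smooth bounded test function $f$ with bounded gradient. Norms of random variables are $L^2$ norms. The hypotheses imply $\sqrt a\,dL\lambda\le1$.

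*Step 1: regularity of the ground state.* Put $U=-\log\psi_a$. Call a function $g$ $b$-semiconcave if $g-\frac b2|x|^2$ is concave. In that case $-\log(p_a*e^{-g})$ is $\frac b{1+ab}$-semiconcave. To see this, complete the square and use that averages of log-convex functions are log-convex.

The equation $K\psi_a=\kappa\psi_a$ shows that $\nabla U$ is Lipschitz. Let $b$ be the least semiconcavity constant of $U$, and let $b'=b+a\lambda^2L/2$. The same equation gives

$$b'\le a\lambda^2L+\frac{b'}{1+ab'},\qquad\text{that is,}\qquad\frac{b'^2}{1+ab'}\le\lambda^2L.$$

Since $a\lambda\sqrt L\le1$, we conclude that

$$U\text{ is }2\lambda\sqrt L\text{-semiconcave}.\tag{8}$$

A periodic $b$-semiconcave function has partial derivatives bounded by $b/2$, as one sees by comparing its values at $x$ and $x\pm e_i$. Also, every point is within $\sqrt d/2$ of $\mathcal M$. Therefore

$$|\nabla U|\le\lambda\sqrt{Ld},\qquad|\nabla V|\le L\sqrt d/2,\qquad V\le Ld/8.\tag{9}$$

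*Step 2: changing one slice.* Under $\pi$, the law of slice $i$ given the others is a Gaussian of covariance at most $aI$, multiplied by $e^{-g}$. By (9), $\sqrt a\,|\nabla g|\le3/2$.

Such a measure has Poincaré constant at most $16a$, by a standard argument (see [CG22]). Given $h$, choose $h_0\in\mathbb R$ so that $(h-h_0)e^{-g/2}$ has Gaussian mean zero. The Gaussian Poincaré inequality gives

$$\|(h-h_0)e^{-g/2}\|\le\sqrt a\,\|e^{-g/2}\nabla h\|+\tfrac34\|(h-h_0)e^{-g/2}\|,$$

which proves the claim.

Now let $Y,Y'$ be random paths that differ only in slice $i$, and whose laws have density at most $R$ with respect to $\pi$. Let $\mathbb E_i$ denote conditional expectation under $\pi$ given the other slices. Since $\mathbb E_if(Y)=\mathbb E_if(Y')$,

$$\|f(Y)-f(Y')\|\le2\sqrt R\,\|f-\mathbb E_if\|_\pi\le8\sqrt{aR}\,\|\nabla_if\|_\pi.\tag{10}$$

*Step 3: shifting the path by transporting a defect.* Write $f_r=f(X_{r+1},\dots,X_{r+N})$ and $\sigma=\|f_1-f_0\|$. We claim that

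$$\sigma^2\le C_1\,adN\,\|\nabla f\|_\pi^2\tag{11}$$

for a universal constant $C_1$.

Let $w=(w_1,\dots,w_{N-1})=(X_2,\dots,X_N)$ be the part shared by the two paths. Independently draw $\xi\sim\mathcal N(0,aI)$, conditioned on $|\xi|^2\le2ad$. This event has probability at least $1/2$. Insert $\xi$ as an extra increment after $w_j$:

$$Y^j=(w_1,\dots,w_j,\ w_j+\xi,\dots,w_{N-1}+\xi),\qquad1\le j\le N-1.$$

Write $Y^1-t\xi$ for $Y^1$ with every slice translated by $-t\xi$. We pass between the two paths as follows:

$$(X_1,w)\ \to\ Y^1-\xi\ \to\ Y^1\ \to\ Y^2\ \to\cdots\to\ Y^{N-1}\ \to\ (w,X_{N+1}).$$

The second arrow is a translation. The remaining arrows change slices $1,2,\dots,N$, one slice each.

We next bound the densities of the intermediate paths. Let $\omega_r$ be the law of $r$ slices with a uniform first slice and independent $\mathcal N(0,aI)$ increments. The law of $r\ge2$ consecutive states of the chain has density $\|\psi_a\|_2^{-2}\kappa^{1-r}e^{-\Phi_r}$ with respect to $\omega_r$, where

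$$\Phi_r(z)=U(z_1)+U(z_r)+\frac{a\lambda^2}2\sum_{j=2}^r\big(V(z_{j-1})+V(z_j)\big).$$

Let $Y$ be any $Y^j$, or $Y^1-t\xi$ with $0\le t\le1$. The map $(w,\xi)\mapsto Y$ is a bijection that carries $\omega_{N-1}\otimes\mathcal N(0,aI)$ to $\omega_N$. Moreover, $Y$ is obtained from $w$ by doubling one slice and then moving each slice by at most $|\xi|$. By (9) and the hypotheses,

$$\Phi_N(Y)-\Phi_{N-1}(w)\le\frac{a\lambda^2Ld}8+\sqrt{2ad}\,\Big(2\lambda\sqrt{Ld}+\frac{\lambda^2TL\sqrt d}2\Big)\le4.$$

Since $\kappa\le1$, the law of $Y$ has density at most $R=2e^4$ with respect to $\pi$.

Apply (10) to the single-slice arrows, and integrate $\nabla f$ along the translation. This gives

$$\sigma\le8\sqrt{aR}\sum_{i=1}^N\|\nabla_if\|_\pi+\sqrt{2adNR}\,\|\nabla f\|_\pi.$$

The Cauchy–Schwarz inequality yields (11).

*Step 4: from the shift to the variance.* For $z\in\mathbb T^d$, let $h(z)=\mathbb E[f_0\mid X_N\equiv z]$. By the Markov property, $h(X_N)$ is also the conditional expectation of $f_0$ given $X_N\bmod\mathbb Z^d$ and all later increments. The variable $f_{N-1}$ is a function of these data. Hence

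$$\|f_0-h(X_N)\|\le\|f_0-f_{N-1}\|\le(N-1)\sigma.\tag{12}$$

By stationarity, the same bound holds for $f_1-h(X_{N+1})$. It follows that

$$\tau:=\|h(X_{N+1})-h(X_N)\|\le2N\sigma.$$

Differentiating the kernel gives $\nabla Qh(x)=a^{-1}\operatorname{Cov}_{Q(x,\cdot)}(h(y),y)$. The measure $Q(x,\cdot)$ is the conditional law of an end slice, so its covariance is at most $16aI$ by Step 2. Thus

$$|\nabla Qh(x)|^2\le16a^{-1}\operatorname{Var}_{Q(x,\cdot)}h.$$

Under $\psi_a^2$, this gives $\|\nabla Qh\|^2\le16\tau^2/a$. Jensen's inequality gives $\|h-Qh\|\le\tau$. Consequently,

$$\operatorname{Var}h\le2\|h-Qh\|^2+2\operatorname{Var}Qh\le\Big(2+\frac{32\,\mathcal P(\psi_a^2)}a\Big)\tau^2.$$

Finally, $\operatorname{Var}_\pi f=\|f_0-h(X_N)\|^2+\operatorname{Var}h$. Combining this with (11) and (12) proves the theorem. ∎

The bound is linear in $\mathcal P(\psi_a^2)$. This is why we obtain the coherent time scale $1/\gamma$ and not its square.

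### 4.2 The Threads Reproduce the Ground State

We return to the hyperparameters (6). For $u\in(\mathbb R^d)^n$ and $0<\beta\le1$, define

$$F(z)=\min_uS(z,u),\qquad Z_\beta(z)=\Big(\frac\beta{2\pi a}\Big)^{dn/2}\int e^{-\beta S(z,u)}\,du.$$

Integrating out the threads in (5) leaves the trunk with law $\pi_\phi$, where $\phi=Z_{1/k}^{\,k}$. We will compare both $\phi$ and $\psi_a$ with $e^{-F}$.

Normalize $\max\psi_a=1$, so that $U=-\log\psi_a$ has minimum zero. The following Laplace estimate, proved in Appendix A, has an error that does not grow as the lattice is refined.

**Lemma 4.** *Uniformly in $z$ and $0<\beta\le1$,*

$$|\log Z_\beta(z)+\beta F(z)|\le C\ell\log\lambda,\tag{13}$$

$$-\log(K^n\psi_a)(z)\le\min_u\big[S(z,u)+U(u_n)\big]+C\ell.\tag{14}$$

*The same constants apply if $(a,n)$ is replaced by $(a/r,rn)$ for any positive integer $r$.*

**Lemma 5.** *Under Assumption B,*

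$$\operatorname{osc}\log(\phi/\psi_a)\le C\sqrt\lambda\log^3\lambda,\qquad\operatorname{osc}\log(\psi_a/\psi_0)\le C\log^3\lambda.$$

*Proof.* We first prove that

$$|U-F|\le C\ell\log\lambda.\tag{15}$$

Let $\varrho=\operatorname{dist}(\cdot,\mathcal M)$ and $m=\lceil1/(a\lambda)\rceil$, so that $1/\lambda\le ma\le2/\lambda$. We use two elementary bounds.

1. The straight path from $z$ to a nearest point of $\mathcal M$, in $m$ equal steps, has action at most $C\lambda\varrho(z)^2$.
2. Every path of $m$ steps from $z$ has action at least $c\lambda\varrho(z)^2$. If it stays within $\varrho(z)/2$ of $z$, this follows from the potential term and Assumption B. Otherwise its kinetic term is at least $\varrho(z)^2/(8ma)$.

*Lower bound on $U$.* By (3),

$$\psi_a=\kappa^{-n}K^n\psi_a\le e^{C\ell}K^n1=e^{C\ell}Z_1.$$

Hence (13) gives $U\ge F-C\ell\log\lambda$.

*A bound near $\mathcal M$.* Let $z^*$ be a zero of $U$. The lower bound on $U$ and the second elementary bound give $\lambda\varrho(z^*)^2\le C\ell\log\lambda$.

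The function $U$ shares the symmetries of $V$, because $\kappa$ is simple. By transitivity, every point of $\mathcal M$ lies within $\varrho(z^*)$ of a zero of $U$. At such a zero, $\nabla U=0$. Thus (8) gives

$$U(y)\le\lambda\sqrt L\,\big(\varrho(y)+\varrho(z^*)\big)^2\le C\lambda\varrho(y)^2+C\ell\log\lambda\quad\text{for all }y.\tag{16}$$

*Upper bound on $U$.* Let $u$ attain $F(z)$. Put $u_0=z$ and $R_j=S(u_j,\dots,u_n)$. For $j\le n-m$, compare this tail with the path that goes straight to $\mathcal M$ and rests there. Optimality gives

$$R_j\le C\lambda\varrho(u_j)^2\le C\lambda V(u_j).$$

Therefore $R_j-R_{j+1}\ge\frac12a\lambda^2V(u_j)\ge ca\lambda R_j$, and

$$R_{n-m}\le C\lambda e^{-c(\ell-2)}\le1.$$

Apply the second elementary bound to the last $m$ steps, traversed backwards. It gives $\lambda\varrho(u_n)^2\le C$, so $U(u_n)\le C\ell\log\lambda$ by (16). Since $\psi_a\ge K^n\psi_a$, inequality (14) now gives $U(z)\le F(z)+C\ell\log\lambda$. This proves (15).

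*The two comparisons.* By (13) with $\beta=1/k$, we have $|\log\phi+F|\le Ck\ell\log\lambda$. Together with (15), this proves the first claim.

For the second, the proof of (15) applies with the same constants to $(a/r,rn)$. Let $F^{(r)}$ be the minimal action on that lattice. An optimal path on either lattice has action at most $\lambda\ell\max V$. By Cauchy–Schwarz, its length is at most $C\ell$.

Linear interpolation and subsampling do not increase the kinetic term of such a path. They change its potential term by at most $Ca\lambda^2\ell$. Hence $|F^{(r)}-F|\le1$, and

$$\operatorname{osc}\log(\psi_a/\psi_{a/r})\le C\ell\log\lambda.$$

Let $r\to\infty$ with $\lambda$ fixed. The gap of $e^{-aH/r}$ is of order $r^{-1}$, while the error in (3) is of order $r^{-3/2}$. The normalized $\psi_{a/r}$ therefore converge to $\psi_0$ in $L^2$, and almost everywhere along a subsequence. The oscillation bound passes to the limit. ∎

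### 4.3 Relaxation Time and Output Distribution

*Proof of Theorem 1.* Write $\Xi=\sqrt\lambda\log^3\lambda$.

(a) For large $\lambda$, the hypotheses of Theorem 3 follow from (6). By Lemma 5, (P1) and (P4),

$$\mathcal P(\psi_a^2)=\gamma^{-1}e^{\pm O(\log^3\lambda)}.$$

Also $\gamma\le E_1\le2\pi^2+\lambda^2\max V$, so $a\le1/\gamma$. Theorem 3 and Lemma 5 give

$$\mathcal P(\pi_\phi)=\gamma^{-1}e^{\pm O(\Xi)}.\tag{17}$$

The lower bound on $\mathcal T_{\rm frayed}$ follows from (P3).

For the upper bound, condition on the trunk $x$. The $2k$ threads are then independent. Each has a Gaussian law with covariance at most $kan^2I$, perturbed by a potential of oscillation at most $\lambda\ell\max V/k$. By (P1) and (P2), their joint conditional law has Poincaré constant at most

$$P=kan^2\,e^{\lambda\ell\max V/k}\le e^{C\Xi}.$$

For a test function $f$, let $\bar f(x)=\mathbb E[f\mid x]$, and let $\nabla'$ denote the gradient in the thread variables. For interior slices, $\nabla_j\bar f=\mathbb E[\nabla_jf\mid x]$. At the first slice,

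$$\nabla_1\bar f=\mathbb E[\nabla_1f\mid x]+\operatorname{Cov}\Big(f,\ \frac1{ka}\sum_{i=1}^ku_1^i\ \Big|\ x\Big),$$

and the analogous formula holds at the last slice. Apply Cauchy–Schwarz to the covariance in each direction, and then the conditional Poincaré inequality to both factors. Its squared norm is at most $P^2a^{-2}\,\mathbb E[|\nabla'f|^2\mid x]$.

The identity $\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid x)+\operatorname{Var}\bar f$ now yields

$$\mathcal T_{\rm frayed}\le P+\big(2+4P^2a^{-2}\big)\,\mathcal P(\pi_\phi).$$

Both $1/a$ and $\gamma$ are at most polynomial in $\lambda$, so (17) proves (a).

(b) The middle slice has density proportional to $(K^r\phi)^2$, where $r=(N-1)/2$. The functions $\phi$, $\psi_a$ and $\psi_0$ are symmetry-invariant, so we work in that subspace.

By (H) and (3), the top eigenvalue of $e^{-aH}$ is separated from the rest by at least $ca\lambda$. Moreover, $\|K-e^{-aH}\|\le Ca$. Hence $K$ also has a gap of at least $c'a\lambda$, and the normalized $\psi_a$ and $\psi_0$ differ by at most $C/\lambda$ in $L^2$.

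By Lemma 5, the normalized overlap of $\phi$ with $\psi_a$ is at least $e^{-C\Xi}$. The normalized $K^r\phi$ is therefore within

$$2e^{C\Xi}(1-c'a\lambda)^r\le2e^{C\Xi-c'\lambda T/3}\le C/\lambda$$

of the normalized $\psi_a$. The total variation distance between the squares of two unit vectors is at most their $L^2$ distance. This proves (b). ∎

### 4.4 Separable Potentials

**Corollary 6.** *Let $V(x)=\sum_{i=1}^dV_1(x_i)$, where $V_1$ is smooth and $1$-periodic, with one nondegenerate global minimum per period. Let $0<\varepsilon\le1/2$. There are hyperparameters for which Algorithm 1, started at any point, returns a point within $\varepsilon$ of a global minimum with probability at least $0.9$, using*

$$\exp\!\Big(C\,\frac{\sqrt d}{\varepsilon}\log^3\frac d\varepsilon\Big)$$

*gradient evaluations. The constant depends only on $V_1$. The same holds after an unknown rotation of the coordinates.*

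*Proof.* Assume $\min V_1=0$, and take $\lambda=C_2d/\varepsilon^2$ with $C_2$ large. The action (5) is a sum over coordinates, so the stationary law is a product. By (P2), (H) and Theorem 1(a) in dimension one, its relaxation time is at most $\exp(C\sqrt\lambda\log^3\lambda)$.

By Theorem 1(b), the stationary middle slice is within total variation distance $Cd/\lambda$ of the product ground-state density. Under that density, (3) gives

$$\mathbb E\operatorname{dist}(x,\mathcal M)^2\le d\cdot\frac{2E_0}{\mu\lambda^2}\le\frac{Cd}\lambda,$$

where $E_0$ is the one-dimensional ground energy. For large $C_2$, Markov's inequality shows that the stationary output succeeds with probability at least $0.95$.

Appendix B shows that Algorithm 1 comes within total variation distance $0.05$ of stationarity at the stated cost. The algorithm is equivariant under rotations, which gives the last claim. ∎

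## Appendix A: Laplace Estimates Uniform in the Lattice Spacing

We prove Lemma 4. Write $u_j=z+h_j$ with $h_0=0$. The kinetic term is $\frac12h^\top Ah$, where $\det A=a^{-dn}$. The eigenvalues of $A$, each of multiplicity $d$, are

$$A_i=\frac4a\sin^2\frac{(2i-1)\pi}{2(2n+1)}\ge\frac{4i^2}{9an^2},\qquad1\le i\le n.$$

The potential term is nonnegative, and its gradient is $b$-Lipschitz with $b=a\lambda^2L$. Put

$$t_i=b/A_i\le\frac{9L\ell^2}{4i^2}.$$

**Lower bound in (13).** If $u^*$ is a minimizer, then $S(z,u^*+\eta)\le F(z)+\frac12\eta^\top(A+b)\eta$. Hence

$$Z_\beta\ge e^{-\beta F}\prod_i(1+t_i)^{-d/2}\ge e^{-\beta F-C\ell},$$

where we used $\sum_{i\ge1}\log(1+y^2/i^2)\le\pi y$.

**Proof of (14).** Repeat this argument with $\beta=1$ at a minimizer of $S(z,u)+U(u_n)$. By (8), the quadratic upper bound gains the term $\lambda\sqrt L\,|\eta_n|^2$. The last diagonal block of $A^{-1}$ is $naI$. The extra term therefore multiplies the determinant by at most $(1+2\sqrt L\,\ell)^d$, which is absorbed in $e^{C\ell}$.

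**Upper bound in (13).** Let $i_0=\lceil3\sqrt L\,\ell\rceil$. Split $h=h'+h''$ into the modes with $i\le i_0$ and those with $i>i_0$. For the latter, $t_i\le1/4$.

For fixed $h'$, let $\widehat F(h')$ be the minimum of the action over $h''$. A displacement $\eta$ of $h''$ from its minimizer raises the action by at least $\frac12\eta^\top(A-b)\eta$. Also, $\widehat F(h')$ is at least $F$ and at least $\frac12h'^\top Ah'$. Hence

$$\widehat F(h')\ge(1-\lambda^{-1})F+\frac1{2\lambda}h'^\top Ah'.$$

Integrating first over $h''$ and then over $h'$ gives

$$Z_\beta\le e^{-\beta F+F/\lambda}\;\lambda^{di_0/2}\prod_{i>i_0}(1-t_i)^{-d/2}.$$

The constant path shows that $F/\lambda\le\ell\max V$, and $\sum_{i>i_0}t_i\le C\ell$. This proves (13). All the error terms depend on $a$ and $n$ only through $\ell$, which gives the last assertion of the lemma. ∎

## Appendix B: From Relaxation Time to Iterations

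We work in the setting of Corollary 6, where $d\le\lambda$. Let $n_{\rm tot}$ be the total number of coordinates, $\Lambda\ge1$ a Lipschitz constant of $\nabla\mathcal S$, and $\mathcal S_0$ an upper bound on the action of a constant configuration. All three are $\lambda^{O(1)}$. We have $\mathcal S\ge0$, and the normalizing constant of $e^{-\mathcal S}$ is at most $1$.

Let $\overline{\mathcal T}=\exp(C\sqrt\lambda\log^3\lambda)$ bound the relaxation time, and set $s=\overline{\mathcal T}^{-2}$. For large $\lambda$, we have $s\le1/(8\Lambda)$.

After one iteration the law is $\mathcal N(\bar X,2sI)$, with $\mathcal S(\bar X)\le\mathcal S_0$. Since $|\nabla\mathcal S|^2\le2\Lambda\mathcal S$,

$$\mathcal S(X)\le2\mathcal S_0+\Lambda|X-\bar X|^2.$$

The same holds for every integer translate of $\bar X$. Summing over translates, the density of this law relative to the stationary law is at most

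$$e^J:=(C/s)^{n_{\rm tot}/2}e^{2\mathcal S_0},\qquad J=\lambda^{O(1)}.$$

Started from this law, the diffusion (4) is within total variation distance $e^{J/2-t/\overline{\mathcal T}}$ of stationarity at time $t$. Take $t=\overline{\mathcal T}(J+5)$, rounded up to a multiple of $s$. The distance is then less than $0.01$.

Girsanov's theorem, used as in [Dal17], bounds the relative entropy of the iterates $X^{(j)}$ with respect to this diffusion by

$$\frac{\Lambda^2}4\sum_{j=1}^{t/s}\Big(\frac{s^3}3\,\mathbb E|\nabla\mathcal S(X^{(j)})|^2+s^2n_{\rm tot}\Big).$$

Smoothness gives the descent inequality

$$\mathbb E\,\mathcal S(X^{(j+1)})\le\mathbb E\,\mathcal S(X^{(j)})-\frac s2\,\mathbb E|\nabla\mathcal S(X^{(j)})|^2+\Lambda s\,n_{\rm tot}.$$

Summing it shows that the relative entropy is at most

$$\Lambda^2s\,(s\mathcal S_0+t\,n_{\rm tot})=\lambda^{O(1)}/\overline{\mathcal T}=o(1).$$

By Pinsker's inequality, the total error is below $0.05$. The number of iterations is $\lambda^{O(1)}\overline{\mathcal T}^3$, and each uses $\lambda^{O(1)}$ gradients. Substituting $\lambda=C_2d/\varepsilon^2$ gives the stated cost. ∎
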